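# EXACT MINIMAX CONFIDENCE CORRIDORS FOR COMPARING 3D OBJECTS SCANNED ON DIFFERENT GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two groups in an imaging study are often scanned on different voxel lattices. We determine, including the constant, how closely any estimator of their mean difference can approach the oracle in the supremum norm. We assume a Gaussian functional model with smooth random effects, a domain with $C^1$ boundary, and a difference that is smoother than the means. The lattices must be nonresonant, and the resolution must lie in a range where nearly coincident voxels carry the information. The constant comes from an extremal problem in $L^p$ with $p\ge5$, in place of the $L^2$ problem of classical regression, and it is larger on the surface of the object than inside. We then obtain the best limiting coverage of simultaneous confidence corridors with any given continuous width profile of parametric order. For rotated copies of a cubic lattice, our formula holds along all admissible designs exactly when the quaternion of the rotation is badly approximable.

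**Key words and phrases:** Diophantine approximation; Exact minimax constant; Functional data; Optimal recovery; Simultaneous confidence corridors.

## 1. Introduction

Group comparisons of three-dimensional (3D) images often combine scans whose voxels differ in size or orientation. Fine anatomical detail shared by the groups cancels when both are sampled at the same points. On different lattices it does not cancel, and it can imitate a smooth group effect.

Wang et al. (2023) construct a two-sample simultaneous confidence corridor (SCC) from trivariate penalized splines. For $n$ subjects, $N$ voxels and means of smoothness $s$, their Assumption (A5) requires $N\gg n^{3/(2s)}\log n$. The corridor then has the same width as if the images were observed everywhere without error. Their Remark 5 states that unequal resolutions can be accommodated. We ask how well any method can do on unequal grids, especially below this sampling threshold.

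Cai and Yuan (2011) and Berger et al. (2024) give optimal rates for one mean on a common grid. Wilk and Holzmann (2026) construct bands for the difference between a densely and a sparsely observed mean. The closest work is Gao and Han (2020), who estimate a smooth difference of rough regression functions and show the value of discarding poorly matched points. They obtain $L^1$ rates for two translates of one grid and, when the smoothness is at most one, for random designs. These results do not identify minimax constants.

Exact sup-norm constants are known for a single regression function (Korostelev, 1993; Donoho, 1994; Bertin, 2004). They are determined by the smallest $L^2$ norm of a smooth bump of given height. We follow the strategy of those papers, pairing an optimal recovery kernel with a prior made of randomly signed bumps.

What changes with two lattices is the amount of information in a bump. We prove an asymptotically sharp interpolation lemma that determines how much of a bump the shared anatomy can hide. The part left visible has information proportional to $\int|F|^p$, where $F$ is the bump and $p=2+3/\min(s,1)$. Thus $p=5$ at every smoothness allowed by Assumption (A1) of Wang et al. (2023).

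Section 2 gives the exact distance to the oracle, and Section 3 gives the best coverage of an SCC. Section 4 classifies the relative orientations of the grids. Section 5 concludes, and the proofs are in the Supplementary Material.

## 2. Estimation of the Mean Difference from Two Grids

### 2.1 Model Setup

Fix an invertible $3\times3$ matrix $A$ and let
$$\Lambda_1=h\mathbb Z^3,\qquad \Lambda_2=u+hA\mathbb Z^3.$$
The offset $u$ is known and may vary with $h$. For $H=1,2$ and $i=1,\dots,n_H$, we observe
$$Y_{Hi}(z)=\mu_H(z)+\eta_{Hi}(z)+\sigma_H\varepsilon_{Hi}(z),\qquad z\in\Lambda_H\cap\Omega,\tag{2.1}$$
where $\eta_{Hi}=\sum_k\xi_{Hik}\phi_{Hk}$. The target is $\delta=\mu_1-\mu_2$. Its oracle estimator is $\bar\delta=\bar\mu_1-\bar\mu_2$, where $\bar\mu_H=\mu_H+n_H^{-1}\sum_i\eta_{Hi}$. Write
$$n=n_1,\qquad N=h^{-3},\qquad \varsigma_H^2=\sigma_H^2/n_H,\qquad \varsigma^2=\varsigma_1^2+\varsigma_2^2.$$

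For $s>0$, $m=\lceil s\rceil-1$ and $g\in C^m(\mathbb R^3)$, put
$$[g]_s=\sup_{z\ne z'}\frac{|D^mg(z)-D^mg(z')|}{|z-z'|^{s-m}},$$
with Euclidean norms on vectors and tensors. For fixed $0<s<\beta$ and $L_\mu,L_\delta>0$, the parameter set is
$$\Theta=\{(\mu_1,\mu_2):[\mu_1]_s\le L_\mu,\ [\delta]_\beta\le L_\delta\}.$$
Estimators may use all model quantities other than $\mu_1$ and $\mu_2$.

### 2.2 Two Extremal Problems

Let $\nu=\min(s,1)$ and $p=2+3/\nu$. The first problem measures how much the anatomy can change, unnoticed, between two close voxels. For $s\le1$, set $\omega(t)=|t|^s$. For $s>1$, set
$$\omega(t)=\max\{t\cdot\nabla g(0):[g]_s\le1,\ g=0\text{ on }\Gamma\},\qquad \Gamma=\mathbb Z^3\cup A\mathbb Z^3.\tag{2.2}$$
The latter is a norm on $\mathbb R^3$; see Section S1. Let $\Upsilon=\operatorname{vol}\{\omega\le1\}$. Since $\operatorname{vol}\{\omega\le r\}=\Upsilon r^{p-2}$,
$$\int(r-\omega(t))_+\,dt=\frac{\Upsilon r^{p-1}}{p-1},\qquad \int(r-\omega(t))_+^2\,dt=\frac{2\Upsilon r^p}{p(p-1)}.\tag{2.3}$$

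The second problem describes the least visible bump. Let $\mathcal C_3=\mathbb R^3$ and $\mathcal C_2=\{v:v_3\ge0\}$, which correspond to the interior and the surface of the object. For $d=2,3$, define
$$J_d=\min\Big\{\int_{\mathcal C_d}|F|^p:F(0)=1,\ [F]_\beta\le1\Big\},\qquad E_d=(d/J_d)^{\beta/(p\beta+3)}.\tag{2.4}$$
Reflection gives $J_2\le J_3/2$, so $E_2>E_3$. Let $E(z)=E_3$ in the interior of $\Omega$ and $E(z)=E_2$ on $\partial\Omega$.

With $\kappa=\varsigma^2h^{3+3s/\nu}$, the critical amplitude is
$$a=a_n=\left\{\frac{p(p-1)\,|\det A|\,L_\mu^{3/\nu}L_\delta^{3/\beta}}{(p\beta+3)\,\Upsilon}\;\kappa\log\frac1\kappa\right\}^{\beta/(p\beta+3)}.\tag{2.5}$$
Define a window size $b$, a matching tolerance $\rho$ and a count $M$ by
$$L_\delta b^\beta=L_\mu h^s\rho^\nu=a,\qquad M=\frac{(b\rho/h)^3}{|\det A|}.$$
Under the conditions below, a window of size $b$ contains of the order of $M$ pairs of voxels at distance at most $\rho h$. As $\kappa\to0$, substitution gives
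$$a^2M\Upsilon\sim p(p-1)\,\varsigma^2\log(1/b).\tag{2.6}$$

### 2.3 Exact Distance to the Oracle

Limits are taken along a sequence of designs $(n_1,n_2,h,u)$. We use the following conditions.

**(C1)** $\Omega$ is the closure of a nonempty bounded open set with $C^1$ boundary.

**(C2)** The $\xi_{Hik}$ and $\varepsilon_{Hi}(z)$ are independent standard normal variables, and $\sigma_1,\sigma_2>0$ are constants. Also, $\sum_{H,k}\phi_{Hk}^2>0$ on $\Omega$ and
$$\sum_{H,k}\big(\|\phi_{Hk}\|_{\infty,\Omega}+[\phi_{Hk}]_s+[\phi_{Hk}]_\beta\big)<\infty.$$

**(C3)** $n\to\infty$, $n_1/n_2\to\tau\in(0,\infty)$, $h\to0$, $\rho\to0$ and $M\to\infty$.

**(C4)** $A\mathbb Z^3\cap\mathbb Z^3=\{0\}$, and
$$\min_{k\in\mathbb Z^3\setminus\{0\}}\big\{\rho|k|+(b/h)\operatorname{dist}(A^\top k,\mathbb Z^3)\big\}\to\infty.$$

Condition (C3) says that useful pairs are rare among all voxels but numerous within a window. It implies $h=o(b)$. Condition (C4) excludes resonances between the lattices. By the arithmetic–geometric mean inequality, its second part follows from (C3) whenever
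$$\inf_{k\ne0}|k|\operatorname{dist}(A^\top k,\mathbb Z^3)>0.\tag{2.7}$$
For example, (C4) holds for $A=\sqrt2\,I$. Rotations are treated in Section 4.

**Theorem 1.** *Assume (C1)–(C4), and fix $\epsilon\in(0,1)$.*

*(i) There are a linear estimator $\widehat\delta$ and a constant $C_\epsilon$ such that, with probability tending to one uniformly over $\Theta$,*
$$|\widehat\delta(z)-\bar\delta(z)|\le\begin{cases}(1+\epsilon)E_2a_n&\text{for all }z\in\Omega,\\(1+\epsilon)E_3a_n&\text{for all }z\in\Omega\text{ with }\operatorname{dist}(z,\partial\Omega)\ge C_\epsilon b.\end{cases}$$

*(ii) For every sequence of estimators and every fixed ball $\Omega_0\subset\Omega$,*
$$\inf_\Theta P\{\|\widehat\delta-\bar\delta\|_{\infty,\Omega_0}\le(1-\epsilon)E_3a_n\}\to0,$$
$$\inf_\Theta P\{\|\widehat\delta-\bar\delta\|_{\infty,\partial\Omega}\le(1-\epsilon)E_2a_n\}\to0.$$

**Remark 1.** When $\beta\le1$, every feasible function in (2.4) dominates the feasible function $(1-|v|^\beta)_+$. With $\mathrm B$ the beta function, the constants are then
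$$\Upsilon=\frac{4\pi}3,\qquad E_3=\Big\{\frac{3\beta}{4\pi\mathrm B(3/\beta,p+1)}\Big\}^{\frac\beta{p\beta+3}},\qquad E_2=\Big(\frac43\Big)^{\frac\beta{p\beta+3}}E_3.$$
In this case the exponent in (2.5) agrees with the intermediate random-design exponent of Gao and Han (2020). For $s>1$, the factor $\Upsilon$ involves both lattices, because voxels from both groups help to estimate the local gradient of the anatomy.

**Remark 2.** For $s=2$ and $\beta=4$, the conditions on $\rho$ and $M$ read
$$(n/\log n)^{5/8}\ll N\ll(n/\log n)^{6/5},$$
and $a_n\asymp\{\log n/(nN^3)\}^{4/23}$. Within this range, $a_n=o(n^{-1/2})$ exactly when $N\gg n^{5/8}(\log n)^{1/3}$. Assumption (A5) of Wang et al. (2023), which does not use the extra smoothness of $\delta$, requires $N\gg n^{3/4}\log n$.

## 3. Simultaneous Confidence Corridors

Let $U$ be the centered Gaussian field with covariance
$$V(z,z')=\sum_k\{\phi_{1k}(z)\phi_{1k}(z')+\tau\phi_{2k}(z)\phi_{2k}(z')\}.$$
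For a continuous function $w>0$ on $\Omega$, the best guaranteed coverage at half-width $n^{-1/2}w$ is
$$\Pi_n(w)=\sup_{\widehat\delta}\inf_\Theta P\{|\widehat\delta(z)-\delta(z)|\le n^{-1/2}w(z)\text{ for all }z\in\Omega\}.$$

**Theorem 2.** *Assume (C1)–(C4) and $n^{1/2}a_n\to\lambda\in[0,\infty)$. Then*
$$\Pi_n(w)\to P\{|U(z)|\le w(z)-\lambda E(z)\text{ for all }z\in\Omega\}.$$

Thus the mismatch of the grids uses up exactly $E(z)a_n$ of the half-width at $z$, even under the best choice of center.

Let $q_\alpha$ be the $(1-\alpha)$ quantile of $\sup_\Omega|U(z)|/V(z,z)^{1/2}$, where $0<\alpha<1$. The corridor in Theorem 4 of Wang et al. (2023) has the profile $w_\alpha(z)=q_\alpha V(z,z)^{1/2}$.

**Corollary 1.** *Under the assumptions of Theorem 2, the limit of $\Pi_n(w_\alpha)$ equals $1-\alpha$ if $\lambda=0$ and is strictly smaller if $\lambda>0$. It is zero if and only if $\lambda E(z)\ge w_\alpha(z)$ for some $z\in\Omega$.*

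**Remark 3.** Smoothing each group separately does not attain these bounds. Take $\mu_1=\mu_2=ch^s\sin^2(\pi z_1/h)$, which lies in $\Theta$ for small $c>0$ and vanishes on $\Lambda_1$. By (C4), some basic step of $\Lambda_2$ changes $z_1/h$ by a noninteger. The average of this function over $\Lambda_2\cap\Omega$ is therefore at least $c'h^s$.

Penalized spline fits are linear in the data and preserve voxel averages, because constants are unpenalized. So the average of $\widehat\mu_2-\widehat\mu_1$ over $\Lambda_2\cap\Omega$ is Gaussian with mean at least $c'h^s\gg a_n$. If $h^s\gg n^{-1/2}$, the resulting SCC eventually has coverage at most $1/2$. This holds for any deterministic triangulation, degree and penalty for which the fits are unique.

## 4. Choice of the Relative Orientation

Identify $\mathbb R^3$ with the pure quaternions. Every rotation has the form $Az=\mathbf qz\bar{\mathbf q}$ for a unit quaternion $\mathbf q\in\mathbb R^4$. This representation is standard for exact coincidences of crystal lattices (Baake, 2006). We call $\mathbf q$ *badly approximable* if
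$$\inf_{v\in\mathbb Z^4\setminus\{0\}}|v|^3|v\cdot\mathbf q|>0.$$

**Theorem 3.** *Assume (C1) and (C2), and let $A$ be a rotation with quaternion $\mathbf q$.*

*(i) If $\mathbf q$ is badly approximable, then (C4) holds along every sequence of designs satisfying (C3).*

*(ii) Otherwise, for each $z_0\in\Omega$ there is a sequence of designs satisfying (C3) such that, for every fixed $K$, eventually*
$$\inf_{\widehat\delta}\sup_\Theta P\{|\widehat\delta(z_0)-\bar\delta(z_0)|\ge Ka_n\}\ge1/2.$$

*(iii) Fix a sequence satisfying (C3), and draw $A$ uniformly from the rotation group. The first part of (C4) holds almost surely, and the second holds in probability.*

**Remark 4.** The choice $\mathbf q\propto(1,2^{1/4},2^{1/2},2^{3/4})$ satisfies (i), since a nonzero algebraic integer has norm of absolute value at least one. Every rotation about an axis in a coordinate plane falls under (ii), whatever its angle.

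## 5. Conclusions and Discussion

On nonresonant grids in the range (C3), the sampling requirement for a two-sample SCC can be lowered when the group effect is smoother than the anatomy. Theorems 1 and 2 give the exact limit of this improvement. The interior statements of Theorem 1 do not use smoothness of the boundary, so they also apply to polyhedral objects.

We have assumed Gaussian data, point sampling, constant noise variances and known smoothness parameters. We do not determine the constants at edges of the domain, for rationally related lattices, or when $\rho$ or $M$ has a finite positive limit.

## Supplementary Material

Throughout, $B_R$ is the closed ball of radius $R$ about the origin.

### S1. Hölder Functions and the Extremal Problems

Write $m=\lceil s\rceil-1$ and $\vartheta=s-m$. The next paragraph and Lemma 1 apply equally to the exponent $\beta$.

If $[g]_s\le1$, then $g$ differs from its Taylor polynomial of degree $m$ at zero by at most $C|z|^s$. Consider a family of such functions that is bounded in $L^p$ of a fixed open set, or on a finite set unisolvent for degree $m$. Its Taylor coefficients are then bounded. By the Arzelà–Ascoli theorem, the family is relatively compact in $C^m_{\rm loc}$, and its limits satisfy $[g]_s\le1$. We refer to this as *compactness*.

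Compactness shows that the extrema in (2.2) and (2.4) are attained, and hence that $0<J_d<\infty$. In (2.2), a small multiple of $t\cdot z$ cut off near zero is feasible, so $\omega$ is a norm.

**Lemma 1.** *(a) Given $C_0,\epsilon>0$, there is a smooth compactly supported $\chi:\mathbb R^3\to[0,1]$, equal to one on $B_1$, such that $[\chi g]_s\le1+\epsilon$ whenever $[g]_s\le1$ and $|D^jg(0)|\le C_0$ for all $j\le m$.*

*(b) Suppose $[g_i]_s\le L$, and the $g_i$ are supported in balls of radius $R$ separated by gaps of at least $2^{1/\vartheta}R$. Then $[\sum_ig_i]_s\le L$.*

*Proof.* (a) Take $\chi(z)=\psi(\epsilon'\log|z|)$, where $\psi$ decreases smoothly from one on $(-\infty,0]$ to zero on $[1,\infty)$. Then $|D^j\chi(z)|\le C\epsilon'|z|^{-j}$ for $1\le j\le m+1$. Also $|D^jg(z)|\le C\max(1,|z|)^{s-j}$ for $j\le m$.

Write $D^m(\chi g)=\chi D^mg+S$. The Leibniz rule gives $|S(z)|\le C\epsilon'|z|^\vartheta$ and $|DS(z)|\le C\epsilon'|z|^{\vartheta-1}$. Let $|z|\le|z'|$. Use the first bound when $|z-z'|\ge|z'|/2$ and the second otherwise. This gives $|S(z)-S(z')|\le C\epsilon'|z-z'|^\vartheta$.

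With $r=\max(1,|z|)$, the increment of $\chi D^mg$ is at most
$$|z-z'|^\vartheta+|\chi(z)-\chi(z')|\,|D^mg(z)|\le|z-z'|^\vartheta+C\epsilon'r^\vartheta\log(1+|z-z'|/r).$$
Since $\log(1+x)\le x^\vartheta/\vartheta$, it suffices to take $\epsilon'$ small.

(b) We have $|D^mg_i|\le LR^\vartheta$, which handles two points in different balls. For any other two points, at most one summand contributes. ∎

**Lemma 2.** *Let $d\in\{2,3\}$.*

*(a) For each $\epsilon>0$ there is a compactly supported $F$ with $F(0)=E_d$, $[F]_\beta\le1+\epsilon$ and $\int_{\mathcal C_d}|F|^p\le d$.*

*(b) Let $D=\mathcal C_d\cap B_R$. Let $F$ minimize $\int_D|F|^p$ subject to $F(0)=E_d$ and $[F]_\beta\le1$, and call the minimum $d_R$. Then $d_R\uparrow d$ as $R\to\infty$. A positive multiple $\Psi$ of $1_D|F|^{p-2}F$ satisfies*
$$\Big|G(0)-\int\Psi G\Big|\le\Big(E_d-\int\Psi F\Big)[G]_\beta\quad\text{whenever }[G]_\beta<\infty.\tag{S.1}$$

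*Proof.* The scaling $F\mapsto E_dF(E_d^{-1/\beta}\,\cdot)$ preserves $[F]_\beta$. Hence the minimum over $\mathcal C_d$ with $F(0)=E_d$ is $E_d^{p+3/\beta}J_d=d$. Applying Lemma 1(a) to a minimizer proves (a).

In (b), $d_R$ is nondecreasing and at most $d$. By compactness, the minimizers have a feasible limit point whose integral over $\mathcal C_d$ is at most $\lim d_R$. So $d_R\uparrow d$.

Put $\Psi_0=1_D|F|^{p-2}F$. If $[G]_\beta\le1$, then $G-G(0)+E_d$ is feasible. Differentiating along the segment from $F$ to this function gives
$$\int\Psi_0\{G-G(0)+E_d-F\}\ge0.$$
Taking $G=0$ shows that $E_d\int\Psi_0\ge d_R>0$. Set $\Psi=\Psi_0/\int\Psi_0$. Applying the inequality to positive and negative multiples of $G$ gives (S.1). ∎

### S2. Close Pairs of Voxels

For $(x,y)\in\Lambda_1\times\Lambda_2$, put $t=(y-x)/(\rho h)$. Given a fixed $T$, call the pair *close* if $|t|\le T$. Conditions (C3) and (C4) are assumed in this section.

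**Lemma 3.** *(a) The least distance between distinct close pairs, divided by $h$, tends to infinity.*

*(b) If $\Phi$ is Riemann integrable and compactly supported on $\mathbb R^6$, then*
$$M^{-1}\sum_{x,y}\Phi\big(O^\top(y-z)/b,\ t\big)\to\iint\Phi,$$
*uniformly over points $z$, offsets $u$ and rotations $O$.*

*Proof.* (a) Two distinct close pairs differ by $(hi,hAj)$, where $(i,j)\in\mathbb Z^6\setminus\{0\}$ and $|Aj-i|\le2T\rho$. By (C4), $|Aj-i|$ is bounded away from zero on every bounded set of nonzero $(i,j)$. Now use $\rho\to0$.

(b) The arguments of $\Phi$ form a translate of a lattice of covolume $1/M$. The dual lattice consists of the vectors
$$\big((b/h)O^\top A^{-\top}(l-A^\top k),\ \rho k\big),\qquad k,l\in\mathbb Z^3.$$
The length of its shortest nonzero vector tends to infinity, by (C4) when $k\ne0$ and by $h=o(b)$ when $k=0$. In $\mathbb R^6$, the covering radius of a lattice times this length is at most $3$ (Banaszczyk, 1993). The sum is therefore a Riemann sum over Voronoi cells whose diameters tend to zero. ∎

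The next two lemmas show that $\omega$ is the exact cost of an imperfect match.

**Lemma 4.** *Fix $T,\epsilon>0$. For large $n$, each close pair admits signed measures $\pi_1$ on $\Lambda_1$ and $\pi_2$ on $\Lambda_2$, supported within $O(h)$ of $x$, such that*
$$|\pi_2g-\pi_1g|\le\{\omega(t)+\epsilon\}h^s\rho^\nu[g]_s\quad\text{for all }g.$$
*They differ from the unit masses at $x$ and $y$, respectively, by $O(\rho)$ in total variation. The bounds are uniform over close pairs.*

*Proof.* For $s\le1$, use the unit masses. For $s>1$, rescale so that $h=1$ and $x=0$.

Define $\omega_R$ by (2.2) with $\Gamma\cap B_R$ in place of $\Gamma$. By compactness, $\omega_R\downarrow\omega$. By Dini's theorem, we can fix $R$ with $\omega_R\le\omega+\epsilon/2$ on $B_T$.

Consider the functional $g\mapsto t\cdot\nabla g(0)$ on functions vanishing on $\Gamma\cap B_R$. The Hahn–Banach theorem extends it to all $g$ with $[g]_s<\infty$, keeping the bound $\omega_R(t)[g]_s$. The extension differs from $t\cdot\nabla g(0)$ by a combination of evaluations on $\Gamma\cap B_R$. Thus
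$$\Big|t\cdot\nabla g(0)-\sum_{\gamma\in\Gamma\cap B_R}c_\gamma g(\gamma)\Big|\le\omega_R(t)[g]_s.$$
Testing against fixed bumps shows that the $c_\gamma$ are bounded uniformly for $|t|\le T$.

Let $\gamma^*=\gamma\in\Lambda_1$ if $\gamma\in\mathbb Z^3$, and let $\gamma^*=\gamma+\rho t\in\Lambda_2$ otherwise. Put
$$\mathcal Lg=g(\rho t)-g(0)-\rho\sum_\gamma c_\gamma g(\gamma^*).$$
Let $\mathcal Ig$ be the interpolating polynomial of degree $m$ on a fixed unisolvent subset of $\mathbb Z^3$. On any fixed ball, the derivatives of $g-\mathcal Ig$ up to order $m$ are bounded by $C[g]_s$. Taylor's formula gives
$$|\mathcal L(g-\mathcal Ig)|\le\{\rho\,\omega_R(t)+C\rho^{\min(s,2)}\}[g]_s.$$
The coefficients of the functional $\mathcal L\mathcal I$ are $O(\rho)$. Grouping the terms of $\mathcal L-\mathcal L\mathcal I$ by lattice gives the required $\pi_2-\pi_1$. ∎

**Lemma 5.** *Fix $C_0,\epsilon>0$, and then a sufficiently large $T$. Suppose that $f_H:\Lambda_H\to\mathbb R$ satisfy $|f_H|\le C_0h^s\rho^\nu$ and*
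$$|f_2(y)-f_1(x)|\le h^s\rho^\nu\omega(t)\quad\text{at every close pair.}$$
*For large $n$, there is a function $g$ with $[g]_s\le1+\epsilon$ and $g=f_H$ on $\Lambda_H$ for $H=1,2$. If the data vanish at all close pairs, (C4) is not needed.*

*Proof.* Rescale so that $h=1$. For $s\le1$, take $T^s\ge2C_0$. The data then have Hölder constant at most one on $\Lambda_1\cup\Lambda_2$, and McShane's extension preserves this constant.

Let $s>1$. Fix $r_0<1$ such that every ball of radius $r_0$ contains at most one point of each lattice. Fix a smooth $\psi$ supported in $B_{r_0}$ and equal to one near zero.

*Step 1: close pairs.* Place the origin at $x$. The feasible set in (2.2) is convex and symmetric, so it contains a function $g_0$ with $\rho t\cdot\nabla g_0(0)=f_2(y)-f_1(x)$. By compactness and Lemma 1(a), a single cutoff $\chi$ satisfies $[\chi g_0]_s\le1+\epsilon/3$ for all such $g_0$. Moreover,
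$$g_0(\rho t)=f_2(y)-f_1(x)+O\{(\rho|t|)^{\min(s,2)}\}.$$
Hence there is an affine function $\ell$, with coefficients $o(1)$, such that $\chi g_0+\psi\ell$ interpolates the data at $x$ and $y$. At every other voxel this function is $O(\rho)$, because $\chi g_0$ vanishes on $\Gamma$ and $\Lambda_2=A\mathbb Z^3+\rho t$.

Let $g_1$ be the sum of these functions over all close pairs. Lemmas 3(a) and 1(b) give $[g_1]_s\le1+\epsilon/3+o(1)$.

*Step 2: the remaining voxels.* Let $z$ be a voxel in no close pair, and let $d_z>T\rho$ be its distance to the other lattice. Put $\psi_z=\psi(\cdot-z)$. If another voxel $z'$ lies within $r_0$ of $z$, multiply $\psi_z$ by $\langle\cdot-z',z-z'\rangle/|z-z'|^2$. Then $\psi_z$ equals one at $z$, vanishes at all other voxels, and satisfies $[\psi_z]_s\le C(1+1/d_z)$.

Add to $g_1$ the multiple of each $\psi_z$ that corrects its value at $z$. There are two cases.

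- Outside the supports of the cutoffs in Step 1, the multiplier is at most $C_0\rho$ in absolute value. The added term has seminorm at most $CC_0(\rho+1/T)$, with $C$ independent of $T$.
- Inside those supports, $d_z$ is bounded below, since $A\mathbb Z^3\cap\mathbb Z^3=\{0\}$. The added term has seminorm $O(\rho)$.

Each point of $\mathbb R^3$ lies in at most two of the supports of the $\psi_z$. The total correction therefore has seminorm at most $4CC_0/T+o(1)$, which proves the lemma. If the data vanish at all close pairs, only Step 2 is required. ∎

### S3. Proof of Theorem 1(i)

*Weights.* Fix a large $R$. For $d=2,3$, take $D,F,\Psi$ from Lemma 2(b), and put
$$W(v,t)=c^{-1}1_D(v)\operatorname{sign}\{F(v)\}\,(|F(v)|-\omega(t))_+.$$
By (2.3), we can choose $c>0$ so that $\int W(v,t)\,dt=\Psi(v)$. Thresholded weights of this kind go back to Sacks and Ylvisaker (1978). The three numbers
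$$e_1=E_d-\iint|W||F|,\qquad e_2=\iint|W|\,\omega,\qquad e_3=\iint|W|(|F|-\omega)$$
are nonnegative and sum to $E_d$. The first is the constant in (S.1). By (2.3),
$$\iint W^2=\frac{p(p-1)}{2\Upsilon d_R}\,e_3^2.\tag{S.2}$$

*Windows.* Split $\Omega$ into the points at distance at least $(R+1)b$ from $\partial\Omega$, called type $d=3$, and the remaining layer, called type $d=2$. In each part choose a maximal $b/\log(1/b)$-separated set of sites $z_j$. There are at most $b^{-d+o(1)}$ sites of type $d$.

For type 3, set $O_j=I$. For type 2, let the rotation $O_j$ send the third coordinate direction to the inward normal at a nearest boundary point, and move $z_j$ inward by $o(b)$. By (C1) and $h=o(b)$, this displacement can be chosen so that the $O(h)$-neighborhoods of all windows $z_j+bO_jD$ lie in $\Omega$. Assign each $z\in\Omega$ to a site of its own type at distance $o(b)$.

*The estimator.* Choose $T\ge1$ so that $W=0$ for $|t|>T$. Apply Lemma 4 with tolerance $\epsilon'$ to obtain measures $\pi_H^{xy}$. For $z$ assigned to $z_j$, write $v=O_j^\top(y-z_j)/b$ and define
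$$\widehat\delta(z)=\sum_{x,y}c_{xy}\big(\pi_1^{xy}\bar Y_1-\pi_2^{xy}\bar Y_2\big),\qquad c_{xy}=\frac{W(v,t)+1_{D\times B_1}(v,t)\,Q_z(v)}M.$$
Here $\bar Y_H$ is the average image of group $H$. The polynomial $Q_z$ has degree less than $\beta$, and is chosen so that $\sum c_{xy}\pi_2^{xy}P=P(z)$ for every polynomial $P$ of degree less than $\beta$.

Express this linear system in the monomials of $v$. By Lemmas 3 and 4, its matrix converges to a positive definite Gram matrix. Its right-hand side tends to zero, since (S.1) shows that $\Psi$ reproduces these polynomials at zero. Thus $Q_z$ exists for large $n$, and its coefficients are $o(1)$ uniformly in $z$.

*The error.* With $\bar\varepsilon_H=\bar Y_H-\bar\mu_H$,
$$\widehat\delta(z)-\bar\delta(z)=\Big\{\sum c_{xy}\pi_2^{xy}\bar\delta-\bar\delta(z)\Big\}+\sum c_{xy}(\pi_1^{xy}-\pi_2^{xy})\bar\mu_1+\sum c_{xy}(\pi_1^{xy}\bar\varepsilon_1-\pi_2^{xy}\bar\varepsilon_2).$$
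By (C2), $[\bar\delta]_\beta\le L_\delta+o_P(1)$ and $[\bar\mu_1]_s\le L_\mu+o_P(1)$. All bounds below are uniform in $z$ and over $\Theta$.

In the coordinate $v$, the measures $\sum c_{xy}\pi_2^{xy}$ have bounded supports and total variations, and they converge weakly to $\Psi(v)\,dv$. Polynomials of degree less than $\beta$ do not contribute to the first term. We may therefore subtract a Taylor polynomial and work in a compact family of functions, on which weak convergence is uniform. By (S.1), the first term is at most $\{e_1+o_P(1)\}a$ in absolute value.

By Lemmas 3(b) and 4, the second term is at most $\{e_2+\epsilon'\iint|W|+o_P(1)\}a$ in absolute value.

In the third term, distinct pairs use disjoint voxels by Lemma 3(a). Their errors are therefore independent and Gaussian, with variances $\varsigma^2\{1+O(\rho)\}$. The part involving $W$ depends only on the site. By (S.2) and (2.6), its variance is
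$$\{1+o(1)\}\frac{\varsigma^2}M\iint W^2=\frac{\{1+o(1)\}\,a^2e_3^2}{2d_R\log(1/b)}.$$
A Gaussian union bound over the sites of type $d$ bounds this part by $\{(d/d_R)^{1/2}e_3+o_P(1)\}a$. The same union bound, applied to each monomial, shows that the part involving $Q_z$ is $o_P(a)$.

The total error at points of type $d$ is thus at most
$$\Big\{(d/d_R)^{1/2}E_d+\epsilon'\iint|W|+o_P(1)\Big\}a.$$
Take $R$ large and then $\epsilon'$ small. ∎

### S4. A Least Favorable Prior and Proof of Theorem 1(ii)

**Lemma 6.** *Assume (C1)–(C4). Fix $\theta\in(0,1)$ and put $\theta'=\theta(2-\theta)<1$. For large $n$ there is a random pair $\mu^\circ=(\mu_1^\circ,\mu_2^\circ)$, with difference $\delta^\circ$, such that $[\mu_1^\circ]_s\le\theta'L_\mu$, $[\delta^\circ]_\beta\le\theta'L_\delta$, and the following holds.*

*Let $\mathcal F$ be generated by the variables $\mu_H^\circ(z)+\sigma_H\varepsilon_{Hi}(z)$ at the observed voxels, together with any collection of variables independent of $(\mu^\circ,\varepsilon)$. Fix $o\in\Omega$ and $r>0$. For any $\mathcal F$-measurable function $c$ there is an $\mathcal F$-measurable number $c_o$ such that, with probability tending to one, some $z^+,z^-\in\Omega$ within $r$ of $o$ satisfy*
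$$\pm\{\delta^\circ(z^\pm)-c(z^\pm)+c_o\}\ge\theta E(o)a.\tag{S.3}$$
*If $o\in\partial\Omega$, both points lie on $\partial\Omega$.*

*Proof.* Let $F_d$ be given by Lemma 2(a) with $\epsilon=1-\theta$. Choose centers $z_j$ of type 2 as a maximal $b\log(1/b)$-separated subset of $\partial\Omega$. Choose centers of type 3 in the same way among the points of $\Omega$ at least that far from $\partial\Omega$. Define $O_j$ as in Section S3, and let $d(j)$ be the type of $z_j$.

With independent uniform signs $\zeta_j$, put
$$f(z)=a\sum_j\zeta_jF_{d(j)}\{O_j^\top(z-z_j)/b\},\qquad \delta^\circ=\theta f.$$
Lemma 1(b) gives $[\delta^\circ]_\beta\le\theta'L_\delta$.

Take $T$ large. At each close pair, put
$$r_{xy}=\operatorname{sign}\{f(y)\}\,(|f(y)|-a\omega(t))_+,$$
and prescribe
$$\mu_1^\circ(x)=\theta r_{xy}\varsigma_1^2/\varsigma^2,\qquad \mu_1^\circ(y)=\theta\{f(y)-r_{xy}\varsigma_2^2/\varsigma^2\}.$$
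At all other voxels, prescribe $\mu_1^\circ=0$ on $\Lambda_1$ and $\mu_1^\circ=\theta f$ on $\Lambda_2$. These values are $O(a)$ with a constant independent of $T$, and they differ by at most $\theta a\omega(t)$ at each close pair. After division by $\theta L_\mu$, Lemma 5 applies and gives an extension with $[\mu_1^\circ]_s\le\theta'L_\mu$.

Set $\mu_2^\circ=\mu_1^\circ-\delta^\circ$. The observed means vanish except at close pairs, where they equal $\theta r_{xy}\varsigma_1^2/\varsigma^2$ and $-\theta r_{xy}\varsigma_2^2/\varsigma^2$.

Distinct signs act on disjoint sets of voxels. Hence the signs are independent given $\mathcal F$, with posterior odds $\exp(2\ell_jZ_j)$, where $Z_j\sim N(\zeta_j\ell_j,1)$ and
$$\ell_j^2\le\theta^2\varsigma^{-2}\sum r_{xy}^2.$$
The sum is over close pairs in the $j$th bump with at least one voxel in $\Omega$. For a center of type 2, such pairs have $v_3\ge-o(1)$ in the coordinates of that bump. Lemma 3(b), (2.3) and (2.6) now give, with $d=d(j)$,
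$$\ell_j^2\le\frac{\theta^2a^2M}{\varsigma^2}\Big\{\frac{2\Upsilon d}{p(p-1)}+o(1)\Big\}=\{2d\theta^2+o(1)\}\log(1/b).$$

Call $j$ *ambiguous* if $|\ell_jZ_j|\le1$. These events are independent. Each has probability at least a constant times $\exp(-\ell_j^2/2)/(1+\ell_j)$, and hence at least $b^{d\theta^2+o(1)}$.

Let $d=3$ if $o$ is interior and $d=2$ otherwise. There are $b^{-d+o(1)}$ centers of type $d$ within $r$ of $o$. The number $L$ of ambiguous ones therefore tends to infinity in probability. Let $c_o$ be a median of $c$ over these $L$ centers, with $c_o=0$ if $L=0$.

At an ambiguous center, each sign has posterior probability at least $1/9$. So, except with conditional probability at most $2(8/9)^{L/2}$, some center with $c\le c_o$ has sign $+1$ and some center with $c\ge c_o$ has sign $-1$. These two centers satisfy (S.3). ∎

*Proof of Theorem 1(ii).* Use this prior with $\theta>1-\epsilon$, and include all scores $\xi_{Hik}$ in $\mathcal F$. Then $c=\widehat\delta-(\bar\delta-\delta^\circ)$ is $\mathcal F$-measurable, and $\delta^\circ-c=\bar\delta-\widehat\delta$. Adding the two inequalities in (S.3) shows that the error at one of $z^\pm$ is at least $\theta E(o)a$. Take $o$ to be the center of $\Omega_0$, with $r$ its radius, and then take $o\in\partial\Omega$. An infimum over $\Theta$ is at most the prior average, so both claims follow. ∎

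### S5. Proofs of Theorem 2 and Corollary 1

We use two standard facts about centered Gaussian vectors.

- In a separable Banach space, the distribution function of the norm is positive and log-concave on $(0,\infty)$ (Borell, 1974). It is therefore continuous there, and strictly increasing until it reaches one.
- Translating a symmetric convex set cannot increase its probability (Anderson, 1955).

The function $w-\lambda E$ is lower semicontinuous, so it attains its minimum. If that minimum is nonpositive, the probability in Theorem 2 is zero, because $V(z,z)>0$. Otherwise, $\sup_\Omega|\cdot|/(w-\lambda E)$ is an equivalent norm on $C(\Omega)$. In both cases, the probability is unchanged if the inequality is made strict.

*Attainability.* By (C2), $n^{1/2}(\bar\delta-\delta)$ converges in law to $U$ in $C(\Omega)$, and its law does not depend on the means. Use the estimator of Theorem 1(i). Its boundary layer has width tending to zero, and $U$ and $w$ are uniformly continuous. Thus
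$$\liminf\Pi_n(w)\ge P\{|U|<w-(1+\epsilon)\lambda E\text{ on }\Omega\}.$$
Let $\epsilon\downarrow0$.

*Optimality.* Fix $\theta\in(0,1)$ and a positive integer $K$. Use the prior
$$\mu_H=\mu_H^\circ+n_H^{-1/2}\sum_{k\le K}X_{Hk}\phi_{Hk},$$
where the $X_{Hk}$ are independent $N(0,K)$ variables. Since $\theta'<1$, the prior probability of $\Theta$ tends to one.

Include in $\mathcal F$ all the variables $\xi_{Hik}+n_H^{-1/2}X_{Hk}1_{\{k\le K\}}$. The observations (2.1) are then $\mathcal F$-measurable. Gaussian conditioning gives
$$\delta=\delta^\circ+n^{-1/2}U_{K,n}+c^*,$$
where $c^*$ is $\mathcal F$-measurable and $U_{K,n}$ is independent of $(\mathcal F,\mu^\circ)$. With independent standard normal variables $Z_{Hk}$, the law of $U_{K,n}$ is that of
$$\Big(\frac K{K+1}\Big)^{1/2}\sum_{k\le K}\{Z_{1k}\phi_{1k}-(n_1/n_2)^{1/2}Z_{2k}\phi_{2k}\}.$$

Fix a finite set $S\subset\Omega$ and $\epsilon>0$. By (C2), we can choose $r$ such that the oscillations of $w$ and $U_{K,n}$ over distance $r$ sum to at most $\epsilon$, with probability at least $1-\epsilon$.

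Apply Lemma 6 with $c=\widehat\delta-c^*$ at each $o\in S$. Outside an event of probability $\epsilon+o(1)$, coverage at the points $z^\pm$ implies
$$|U_{K,n}(o)-n^{1/2}c_o|\le w(o)-\theta n^{1/2}aE(o)+\epsilon,\qquad o\in S.$$
Condition on $\mathcal F$ and remove the shifts by Anderson's inequality. Letting $n\to\infty$ and then $K\to\infty$ gives
$$\limsup\Pi_n(w)\le P\{|U(o)|\le w(o)-\theta\lambda E(o)+2\epsilon\text{ for all }o\in S\}+\epsilon.$$
Let $\epsilon\downarrow0$ and $\theta\uparrow1$. Finally, let $S$ increase to a countable set that is dense in $\Omega$ and whose boundary points are dense in $\partial\Omega$. This proves Theorem 2. ∎

For Corollary 1, the case $\lambda=0$ is the definition of $q_\alpha$. If $\lambda>0$, then $w_\alpha-\lambda E\le c\,w_\alpha$ for some $c\in(0,1)$, so strict monotonicity gives a limit below $1-\alpha$. The limit is positive exactly when $\min(w_\alpha-\lambda E)>0$. ∎

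### S6. Proof of Theorem 3

We first show that (2.7) holds if and only if $\mathbf q$ is badly approximable. The argument is a transference between integer vectors and their exterior products, of the kind studied by Laurent (2009).

For pure quaternions $k,l$, define $S_{k,l}x=kx-xl$. The multiplication table shows that $(k,l)\mapsto S_{k,l}$ is a linear bijection onto the skew $4\times4$ matrices, and that it doubles Euclidean norms. Integer vectors give integer matrices, and twice any integer skew matrix arises from integer vectors. Moreover,
$$\operatorname{dist}(A^\top k,\mathbb Z^3)=\min_{l\in\mathbb Z^3}|k-Al|=\min_{l\in\mathbb Z^3}|S_{k,l}\mathbf q|.$$
For $k\ne0$ a minimizer has $|l|\le2|k|$, while $|S_{0,l}\mathbf q|=|l|$. Hence (2.7) is equivalent to
$$\inf\{|S|\,|S\mathbf q|:S\ne0\text{ is an integer skew matrix}\}>0.\tag{S.4}$$

Suppose $\mathbf q$ is badly approximable. An invertible $S$ has singular values $s_1,s_1,s_2,s_2$ with $s_1s_2=|\det S|^{1/2}\ge1$, so $|S||S\mathbf q|\ge1$.

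Any other nonzero $S$ has rank two. Choose a reduced basis $v,v'$ of $\mathbb Z^4\cap\operatorname{range}(S)$, with $|v|\le|v'|$ and angle in $[\pi/3,2\pi/3]$. It extends to a basis of $\mathbb Z^4$, so $S$ is a nonzero integer multiple of $v'v^\top-vv'^\top$. Consequently,
$$|S|\,|S\mathbf q|\ge c\,|v|\,|v'|^2\,|v\cdot\mathbf q|\ge c\,|v|^3|v\cdot\mathbf q|.$$
This proves (S.4).

Conversely, suppose $|v_0|^3|v_0\cdot\mathbf q|\le\epsilon^4$ for a nonzero integer vector $v_0$ and some $\epsilon<1$. Put $R=|v_0|/\epsilon$. The body $\{x:|x|\le R,\ |x\cdot\mathbf q|\le R^{-3}\}$ has volume bounded below, and its first successive minimum satisfies $m_1\le\epsilon$. Minkowski's second theorem gives $m_1m_2^3\le C$, so $m_1m_2\le C\epsilon^{2/3}$.

Let $v,v'$ be independent integer vectors attaining $m_1,m_2$, and put $S=v'v^\top-vv'^\top$. Then $|S|\le2m_1m_2R^2$ and $|S\mathbf q|\le2m_1m_2R^{-2}$. Hence $|S||S\mathbf q|\le C\epsilon^{4/3}$. So (S.4) fails when $\mathbf q$ is not badly approximable.

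*Part (i).* For a rotation, (2.7) implies $A\mathbb Z^3\cap\mathbb Z^3=\{0\}$. It also implies the second part of (C4).

*Part (ii).* Choose $\epsilon\to0$ and nonzero integer vectors $k$ with $|k|\operatorname{dist}(A^\top k,\mathbb Z^3)\le\epsilon^2$. Prescribe
$$\rho=\epsilon/|k|,\qquad b/h=\rho^{-1}\log(1/\epsilon),$$
so that $M=\log^3(1/\epsilon)$. Since $\beta>s$, the relations $L_\delta b^\beta=L_\mu h^s\rho^\nu=a$ determine $h\to0$ and $a=o(\epsilon^\nu)$.

Solve (2.5) for the small root $\kappa$, which determines $\varsigma$. By (2.6), $\varsigma\to0$. Taking $n_1=n_2=\lceil(\sigma_1^2+\sigma_2^2)/\varsigma^2\rceil$ changes the scales only by factors $1+o(1)$. Then (C3) holds, while
$$\rho|k|\to0,\qquad (b/h)\operatorname{dist}(A^\top k,\mathbb Z^3)\to0.$$

Choose $u$ within $h$ of $z_0$ such that $k\cdot u/h\equiv1/2$ modulo one. Let $y=u+hAj$ lie within $O(b)$ of $z_0$. For every $x\in\Lambda_1$,
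$$k\cdot(y-x)/h\equiv\tfrac12+(A^\top k)\cdot j\equiv\tfrac12+o(1)\pmod1.$$
At a close pair, the left side has absolute value at most $T\rho|k|=o(1)$. So for any fixed $T$, eventually no such $y$ belongs to a close pair.

Fix a smooth compactly supported $F$ with $F(0)=2K$ and $[F]_\beta\le1$. Put $f=aF\{(\cdot-z_0)/b\}$. The last assertion of Lemma 5 gives a function $g$ with $[g]_s\le2L_\mu$ that equals zero on $\Lambda_1$ and equals $f$ on $\Lambda_2$.

The two parameters $(\mu_1,\delta)=\pm(g/2,f/2)$ belong to $\Theta$. They give the same joint law to the observations and the scores, but their values of $\delta(z_0)$ differ by $2Ka$. This proves (ii).

*Part (iii).* For fixed nonzero integer vectors $k,l$, the event $Al=k$ has probability zero. This gives the first part of (C4).

Changing $\Upsilon$ changes $b$ and $\rho$ by constant factors, which affects neither (C3) nor (C4). We may therefore compute them with $\Upsilon=1$, so that they are nonrandom. Fix $K$, and put $Q=K/\rho$ and $\epsilon=Kh/b$. Then $Q\epsilon=K^2M^{-1/3}\to0$.

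If the minimum in (C4) is at most $K$, then $|k-Al|\le\epsilon$ for some integer vectors with $0<|k|\le Q$. This implies $\big||k|^2-|l|^2\big|\le\epsilon(2Q+\epsilon)<1$, so $|k|=|l|$. For each such pair, the event has probability $\epsilon^2/(4|k|^2)$.

Let $r_3(j)$ count the integer vectors of squared length $j$. We have $\sum_{j\le X}r_3(j)^2=O(X^2)$ (Choi et al., 2005). A union bound and dyadic summation bound the probability by
$$\frac{\epsilon^2}4\sum_{1\le j\le Q^2}\frac{r_3(j)^2}j=O(\epsilon^2Q^2)\to0.$$
This proves (iii). ∎

## References

Anderson, T. W. (1955), "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Baake, M. (2006), "Solution of the coincidence problem in dimensions $d\le4$," arXiv:math/0605222.

Banaszczyk, W. (1993), "New bounds in some transference theorems in the geometry of numbers," *Mathematische Annalen*, 296, 625–635.

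Berger, M., Hermann, P., and Holzmann, H. (2024), "From dense to sparse design: Optimal rates under the supremum norm for estimating the mean function in functional data analysis," arXiv:2306.04550.

Bertin, K. (2004), "Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes," *Bernoulli*, 10, 873–888.

Borell, C. (1974), "Convex measures on locally convex spaces," *Arkiv för Matematik*, 12, 239–252.

Cai, T. T. and Yuan, M. (2011), "Optimal estimation of the mean function based on discretely sampled functional data: Phase transition," *The Annals of Statistics*, 39, 2330–2355.

Choi, S. K. K., Kumchev, A. V., and Osburn, R. (2005), "On sums of three squares," *International Journal of Number Theory*, 1, 161–173.

Donoho, D. L. (1994), "Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery," *Probability Theory and Related Fields*, 99, 145–170.

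Gao, Z. and Han, Y. (2020), "Minimax optimal nonparametric estimation of heterogeneous treatment effects," arXiv:2002.06471.

Korostelev, A. P. (1993), "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Theory of Probability and Its Applications*, 38, 737–743.

Laurent, M. (2009), "On transfer inequalities in Diophantine approximation," in *Analytic Number Theory: Essays in Honour of Klaus Roth*, Cambridge University Press.

Sacks, J. and Ylvisaker, D. (1978), "Linear estimation for approximately linear models," *The Annals of Statistics*, 6, 1122–1137.

Wang, Y., Wang, G., Klinedinst, B., Willette, A., and Wang, L. (2023), "Statistical inference for mean functions of complex 3D objects," *Statistica Sinica*, preprint SS-2023-0071, doi:10.5705/ss.202023.0071.

Wilk, K. and Holzmann, H. (2026), "Beyond average warming: Two-sample inference for dense-sparse functional data reveals changes in intraday temperature patterns," arXiv:2605.27335.
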